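\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\mc}{\mathcal}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ov}{\overline}

\title{A short proof of the electrical formula for single-link interventions in affine traffic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a routing game with one origin-destination pair and strictly increasing affine delays, in which a planner widens one link. Cianfanelli, Como, Ozdaglar and Parise proved that, if the set of links excluded at the Wardrop equilibrium does not change, the saving in total travel time is an explicit function of a current and an effective resistance in a resistor network. We give a short proof of their theorem. The widened link is treated as the old link plus an extra lane, and the formula follows by multiplying one linear equation by two voltage vectors. No matrix is inverted, and neither rank-one updates nor Green's functions are needed. We also obtain a sufficient condition for the formula that can be checked before intervening, and a short proof that the local resistance bounds of the same authors have a vanishing gap on locally finite recurrent networks.
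\end{abstract}

\section{Introduction}
Widening a road is a common response to congestion, but its benefit is hard to predict, because drivers react by changing their routes. In the standard model, traffic settles at a Wardrop equilibrium \cite{wardrop,beckmann}, where only paths of least delay are used. A planner who compares candidate roads must then, in principle, compute a new equilibrium for each of them. Cianfanelli, Como, Ozdaglar and Parise \cite{ccop} showed how to avoid this when there is one origin-destination pair, the delays are affine, and the intervention preserves the set of excluded links. Their main theorem \cite[Theorem~1]{ccop} expresses the saving through the existing flow on the link and two electrical quantities. Their network design algorithm and its error estimate are built on this formula.

In this work we give a simpler proof of that theorem, in its full generality. The argument in \cite{ccop}, which is the only earlier proof of it that we know, inverts the block matrix of the optimality conditions, updates the inverse by the Sherman--Morrison formula, and identifies the resulting terms through the Green's function of a killed random walk. The free-flow travel times are carried through the computation and disappear only at the end. We instead subtract the two equilibria at the start, after setting aside the flow on the added lane. The free-flow times cancel immediately, and the difference obeys the laws of Ohm and Kirchhoff. Two scalar products finish the proof. We add two complements. The first is a sufficient condition for the formula in terms of pre-intervention data. The second is a direct proof, for locally finite networks, of the convergence result \cite[Theorem~3]{ccop}.

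The ideas behind our proof have a long history. Replacing a modified branch by a current source, and exchanging the positions of source and measurement, are the substitution and reciprocity arguments of circuit theory \cite{desoer}. The first is also the usual way to treat line outages in power grids \cite{wood,strake}. Manik, Witthaut and Timme \cite{manik} combine the two to study how an infinitesimal reinforcement changes the largest flow in a supply network. In traffic networks, the effect of a new route under a fixed-support hypothesis was studied in \cite{steinberg,dafermos}, and Laplacians and effective resistances are used in \cite{klimm}. Frank \cite{frank} related the marginal worth of a link to the derivative of its flow with respect to demand, a differential counterpart of our identity \eqref{eq:gain}. The closest computation is that of Lu and Miller \cite[Corollary~2.12 and Theorem~2.13]{lumiller}. They add a chord to a grid with identical affine delays, treat its flow as an injection, and obtain the analogues of \eqref{eq:gain} and \eqref{eq:lane} while all grid links remain in use. To do so they expand an energy through the Laplacian pseudoinverse, minimize the Beckmann potential over the chord flow, and substitute the minimizer into the total cost. Our argument needs none of these three steps, and applies to any network. To summarize, the formula is due to \cite{ccop} and the circuit principles are classical; our contribution is the short derivation of the one from the other.

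Section~\ref{sec:model} sets up the model. Section~\ref{sec:single} states the formula and examines its hypothesis. Section~\ref{sec:bounds} deals with the local resistance bounds, and Section~\ref{sec:conclusion} concludes. The complete proof of the formula is in Appendix~\ref{app:thm}.

\subsection{Notation}
We write $\delta^{(i)}$ for the $i$-th standard basis vector, of the dimension required by the context, and $x^T$ for the transpose of $x$. A link $k$ has tail $\xi(k)$ and head $\theta(k)$. For a vector $x$ indexed by the nodes, $\Delta x_k=x_{\xi(k)}-x_{\theta(k)}$ is its drop along $k$.

\section{Model and problem formulation}
\label{sec:model}
Let $\mc G=(\mc N,\mc E)$ be a finite directed multigraph without loops, containing a path from an origin $\oo$ to a destination $\dd\neq\oo$. Its incidence matrix $B$ has columns $B\delta^{(k)}=\delta^{(\xi(k))}-\delta^{(\theta(k))}$. A throughput $m>0$ must be routed from $\oo$ to $\dd$, and we put $\nu=m(\delta^{(\oo)}-\delta^{(\dd)})$. Link $k$ has delay $a_kf_k+b_k$ when it carries flow $f_k$, where $a_k>0$ and $b_k\ge0$. We call $(\mc G,a,b,\nu)$ an \emph{affine routing game}.

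The Wardrop equilibrium $f^*$ is the unique minimizer of $\sum_k(a_kf_k^2/2+b_kf_k)$ subject to $f\ge0$ and $Bf=\nu$ \cite{beckmann}. Equivalently, there are multipliers $\gamma^*\in\mathbb R^{\mc N}$ and $\lambda^*\in\mathbb R^{\mc E}$ such that the KKT conditions
\begin{equation}
\label{eq:kkt}
Bf^*=\nu,\qquad a_kf_k^*+b_k=\Delta\gamma_k^*+\lambda_k^*,\qquad f_k^*,\lambda_k^*\ge0,\qquad f_k^*\lambda_k^*=0
\end{equation}
hold for all $k$ in $\mc E$. If the multipliers are not unique, we fix any choice of them. The \emph{excluded} links form the set $\mc E_+=\{k:\lambda_k^*>0\}$, and we let $\mc E_0=\mc E\setminus\mc E_+$.

\begin{definition}[Social cost]
The social cost of the game is its total travel time at equilibrium, $C^{(0)}=\sum_{k\in\mc E}f_k^*(a_kf_k^*+b_k)$.
\end{definition}

\begin{definition}[Single-link intervention]
The intervention $u=u_e\delta^{(e)}$, with $u_e\ge0$, replaces $a_e$ by $a_e/(1+u_e)$ and changes nothing else. We denote by $C^{(u)}$ and $\mc E_+(u)$ the social cost and the excluded links of the new game. The \emph{gain} is $\Delta C^{(u)}=C^{(0)}-C^{(u)}$.
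\end{definition}

The problem is to express the gain through quantities of the original game. If $u_e=0$ or $e\in\mc E_+$, then $(f^*,\gamma^*,\lambda^*)$ also solves the new KKT conditions and the gain is zero. We therefore consider $u_e>0$ and $e\in\mc E_0$.

\section{Single-link interventions and electrical currents}
\label{sec:single}
The hypothesis of the theorem is the following.

\begin{assumption}
\label{ass}
The intervention $u$ satisfies $\mc E_+(u)=\mc E_+$.
\end{assumption}

In \cite{ccop} this is required of all single-link interventions at once. We need it only for the one being evaluated.

\begin{definition}[Associated resistor network]
The network $\mc G_R$ has node set $\mc N$ and a resistor of resistance $a_k$ between the endpoints of each link $k$ in $\mc E_0$. Its Laplacian is the symmetric matrix $L$ given by
\begin{equation}
\label{eq:L}
Lx=\sum_{k\in\mc E_0}\frac{\Delta x_k}{a_k}\,B\delta^{(k)}.
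\end{equation}
\end{definition}

Merging parallel resistors, as is done in \cite{ccop}, does not change $L$.

\begin{definition}[Current and effective resistance]
For $e$ in $\mc E_0$, let the voltages $v$ and $\ov v$ solve
\begin{equation}
\label{eq:voltages}
Lv=\nu,\qquad L\ov v=B\delta^{(e)}.
\end{equation}
The current on $e$ is $y_e=\Delta v_e/a_e$, and the effective resistance of $e$ is $r_e=\Delta\ov v_e$.
\end{definition}

The network $\mc G_R$ need not be connected. Both systems are solvable, because $f^*$ joins $\oo$ to $\dd$ within $\mc E_0$ and $e$ joins its own endpoints. The solutions are unique up to a constant on each component, so $y_e$ and $r_e$ are well defined. Also $r_e=\ov v^TL\ov v\ge0$.

\begin{theorem}[{\cite[Theorem~1]{ccop}}]
\label{thm}
Let $(\mc G,a,b,\nu)$ be an affine routing game, and let $u=u_e\delta^{(e)}$, with $e\in\mc E_0$ and $u_e>0$, satisfy Assumption~\ref{ass}. Then
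\begin{equation}
\label{eq:formula}
\Delta C^{(u)}=a_ef_e^*\,\frac{y_e}{\frac1{u_e}+\frac{r_e}{a_e}}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

To see why the formula holds, view the widened link as the old link together with an extra lane, the two sharing the traffic in the ratio $1:u_e$. Let $s$ be the flow on the extra lane. The old links keep their delay functions and are relieved of a flow $s$ between the endpoints of $e$. This relief spreads over $\mc G_R$ as an electrical current, with two effects:
\begin{itemize}
\item the social cost falls by $s$ times the voltage drop $a_ey_e$;
\item the congestion delay on $e$ falls from $a_ef_e^*$ to $a_es/u_e$, and this fall equals $sr_e$.
\end{itemize}
The second statement determines $s$, and the first then gives \eqref{eq:formula}.

\subsection{On the role of Assumption~\ref{ass}}
Assumption~\ref{ass} refers to the new equilibrium, which the planner would prefer not to compute. Reading the argument backwards gives a test that involves only the original game.

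\begin{proposition}
\label{prp}
Let $(\mc G,a,b,\nu)$ be an affine routing game, let $e\in\mc E_0$ and $u_e>0$, and put $s=f_e^*/(1/u_e+r_e/a_e)$. Suppose that some solution $\ov v$ of \eqref{eq:voltages} satisfies
\begin{equation}
\label{eq:test}
s\,\Delta\ov v_k\le a_kf_k^*\quad\forall k\in\mc E_0\setminus\{e\},
\qquad
\lambda_k^*+s\,\Delta\ov v_k\ge0\quad\forall k\in\mc E_+.
\end{equation}
Then \eqref{eq:formula} holds for $u=u_e\delta^{(e)}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prp}.
\end{proof}

\begin{example}
Take the two parallel links of \cite[Example~2]{ccop}, with delays $f_1+1$ and $f_2+3/2$, and let $m>1/2$. Then $f_1^*=m/2+1/4$, $f_2^*=m/2-1/4$, $y_1=m/2$ and $r_1=1/2$. For an intervention on link $1$, condition \eqref{eq:test} reduces to $u_1\le2m-1$. This threshold is exact. Beyond it, the delay $m/(1+u_1)+1$ of link $1$ under the whole throughput is below $3/2$, so link $2$ becomes excluded. For instance, if $m=1$ and $u_1=2$, the gain is $5/12$ whereas \eqref{eq:formula} gives $3/8$. Thus no $m>1/2$ makes Assumption~\ref{ass} hold for all $u_1$ at once, but Theorem~\ref{thm} applies throughout $0<u_1\le 2m-1$.
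\end{example}

\section{Bound analysis on recurrent networks}
\label{sec:bounds}
To evaluate \eqref{eq:formula} on large networks, the authors of \cite{ccop} bracket the effective resistance between two local quantities. They prove that the gap vanishes on recurrent networks \cite[Theorem~3]{ccop}, by decomposing Green's functions. This result also has a short proof, independent of Section~\ref{sec:single}.

Consider a connected resistor network with countably many nodes, each having finitely many neighbors. Let $W_{hn}$ be the conductance between nodes $h$ and $n$, and let $w_h=\sum_nW_{hn}$. Fix a link $l=\{i,j\}$ and an integer $d\ge1$. The \emph{cut} network is obtained by deleting the nodes at distance greater than $d$ from $\{i,j\}$, and the \emph{shorted} network by merging them into one node. Both are finite and connected. Let $r_l^{U_d}$ and $r_l^{L_d}$ be the respective effective resistances between $i$ and $j$.

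The random walk steps from $h$ to $n$ with probability $W_{hn}/w_h$. We denote by $p_i$ its law when started at $i$, by $T_j$ the hitting time of $j$, and by $T_i^+$ the first return time to $i$. Recurrence means that $p_i(T_i^+<\infty)=1$. We use one standard fact \cite[Proposition~9.5]{levin}: in a finite connected network, the effective resistance $r$ between distinct nodes $i$ and $j$ satisfies
\begin{equation}
\label{eq:escape}
1/r=w_i\,p_i(T_j<T_i^+).
\end{equation}

\begin{theorem}
\label{thm:rec}
In a connected, locally finite resistor network, every link $l=\{i,j\}$ and every $d\ge1$ satisfy
\[
\big|r_l^{U_d}-r_l^{L_d}\big|\le\frac{w_i}{W_{ij}^2}\,p_i(T_i^+>d).
\]
In particular, if the network is recurrent, the gap tends to zero as $d\to\infty$.
\end{theorem}
\begin{proof}
Cutting and shorting do not affect the links of any node at distance less than $d$ from $\{i,j\}$. Hence the first $d$ steps of the walk from $i$ have the same law in the original, cut and shorted networks. These steps decide whether $T_j<T_i^+$, except possibly when $T_i^+>d$. By \eqref{eq:escape},
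\[
\big|1/r_l^{L_d}-1/r_l^{U_d}\big|\le w_i\,p_i(T_i^+>d).
\]
The first step goes to $j$ with probability $W_{ij}/w_i$, so \eqref{eq:escape} also shows that both resistances are at most $1/W_{ij}$. Multiplying the last display by their product gives the bound. Under recurrence, $p_i(T_i^+>d)\to0$.
\end{proof}

\begin{remark}
The limit statement is a form of the classical fact that free and wired effective resistances agree on recurrent networks; see \cite[Chapter~9]{lyons}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
For affine delays and an unchanged set of excluded links, widening one link acts on the rest of the network as a current source across that link. The formula of \cite{ccop} follows by measuring the response at two places: between origin and destination, and across the link itself. The same description yields a sufficient test for the formula. Interventions that change the excluded links, and non-linear delays, are treated numerically in \cite{ccop}. Error bounds for the formula in those cases are a natural subject for further work.

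\appendix

\section{Proofs}
Tildes denote the equilibrium flow and the multipliers after the intervention.

\subsection{Proof of Theorem~\ref{thm}}
\label{app:thm}
Let $\phi=\gamma^*-\tilde\gamma$. By \eqref{eq:kkt}, $C^{(0)}=\sum_kf_k^*\Delta\gamma_k^*=(Bf^*)^T\gamma^*=\nu^T\gamma^*$. The same holds after the intervention, so $\Delta C^{(u)}=\nu^T\phi$.

Set aside the flow $s=u_e\tilde f_e/(1+u_e)$ of the extra lane, and let $g=\tilde f-s\delta^{(e)}$. Since $g_e=\tilde f_e/(1+u_e)=s/u_e$, the new equilibrium delay of every link $k$, including $e$, is $a_kg_k+b_k$. By Assumption~\ref{ass}, $f^*$ and $g$ vanish on $\mc E_+$, while $\lambda^*$ and $\tilde\lambda$ vanish on $\mc E_0$. Subtracting the KKT conditions of the two games gives $\Delta\phi_k=a_k(f_k^*-g_k)$ for $k$ in $\mc E_0$. Hence, by \eqref{eq:L} and $Bf^*=B\tilde f$,
\[
L\phi=B(f^*-g)=sB\delta^{(e)}.
\]
Multiply this equation by $v^T$ and by $\ov v^T$. As $L$ is symmetric, \eqref{eq:voltages} gives
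\begin{align}
\Delta C^{(u)}=\nu^T\phi&=v^TL\phi=s\,a_ey_e,\label{eq:gain}\\
a_e(f_e^*-s/u_e)=\Delta\phi_e&=\ov v^TL\phi=s\,r_e.\label{eq:lane}
\end{align}
By \eqref{eq:lane}, $s=f_e^*/(1/u_e+r_e/a_e)$, and then \eqref{eq:gain} is \eqref{eq:formula}. \qed

\subsection{Proof of Proposition~\ref{prp}}
\label{app:prp}
We exhibit the new equilibrium. Let $\tilde\gamma=\gamma^*-s\ov v$ and $\tilde f=g+s\delta^{(e)}$, where
\[
(g_k,\tilde\lambda_k)=
\begin{cases}
(f_k^*-s\,\Delta\ov v_k/a_k,\ 0)&\text{if }k\in\mc E_0,\\
(0,\ \lambda_k^*+s\,\Delta\ov v_k)&\text{if }k\in\mc E_+.
\end{cases}
\]
Then $B\tilde f=\nu-sL\ov v+sB\delta^{(e)}=\nu$. The choice of $s$ gives $g_e=s/u_e$, so $\tilde f_e=(1+u_e)g_e\ge0$. Thus the new delay of each link $k$ under $\tilde f$ is $a_kg_k+b_k$. By \eqref{eq:kkt}, this equals $\Delta\tilde\gamma_k+\tilde\lambda_k$ in both cases above. Complementary slackness holds by construction, and the remaining sign conditions are \eqref{eq:test}. So $(\tilde f,\tilde\gamma,\tilde\lambda)$ solves the KKT conditions of the new game. As in the first step of Appendix~\ref{app:thm},
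\[
\Delta C^{(u)}=\nu^T(\gamma^*-\tilde\gamma)=s\,v^TL\ov v=s\,a_ey_e,
\]
which is \eqref{eq:formula}. \qed

\end{document}
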